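# The limits of guaranteed inference in topic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Maximum a Posteriori Estimation (OPE) infers the topic mixture of a document by a randomized Frank–Wolfe iteration over mixtures whose coordinates are at least $\epsilon$. Than and Doan (2015) state that its iterates converge to a stationary point at the rate $O(1/T)$. We determine what can be guaranteed. The worst-case normalized stationarity gap after $T$ iterations is $(1+o(1))\log(1/\epsilon)/\log T$, for small $\epsilon$ and a wide range of $T$. The lower bound holds for Latent Dirichlet Allocation itself. It gives instances on which OPE stays far from every stationary point for a time exponential in the number of topics. We also give a model with four topics and six terms on which, with probability one, the iterates do not converge. The stated guarantee is therefore false, even with constants that depend on the instance.

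## 1. Introduction

Latent Dirichlet allocation (LDA) (Blei et al., 2003) describes each document as a mixture of topics, and estimating that mixture is the inner step of most methods for learning LDA. When the Dirichlet parameter $\alpha$ is below one, the maximum a posteriori (MAP) mixture is NP-hard to compute (Sontag and Roy, 2011). It is then natural to ask for a stationary point instead.

Than and Doan (2015) proposed OPE for this task. The algorithm is cheap and did well in their experiments. Their Theorem 2 asserts that the iterates converge to a local maximum or stationary point at the rate $O(1/T)$. The proof deduces convergence from the fact that the $t$-th step has length $O(1/t)$. These lengths are not summable, so both the convergence and the rate remain to be decided.

Our first contribution is the worst-case rate of OPE, including its leading constant. To reach normalized stationarity gap $\delta$ with high probability, $\epsilon^{-2-(1+o(1))/\delta}$ iterations always suffice, and $\epsilon^{-(1-o(1))/\delta}$ can be necessary. The slow instances have no poor stationary points. The delay comes from the Dirichlet prior, which hides a topic from the algorithm until the current mixture is almost as good as that topic.

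Our second contribution is an example of non-convergence for every rational $\alpha\in(0,1)$. The MAP solutions form a segment, and the coin tosses of OPE move the iterates back and forth along it forever. We identify the limiting law of their distance from its midpoint. Both contributions hold for every rule of breaking ties.

**Organization:** Section 2 reviews earlier work. Section 3 proves matching upper and lower bounds on the rate. Section 4 presents the example of non-convergence, and Section 5 concludes.

**Notation:** There are $K\ge2$ topics, and $\beta_{kj}$ is the probability of term $j$ in topic $k$. A document has term counts $d_j$ and length $n=\sum_j d_j$. Each of its terms has positive probability in some topic. We take $0<\alpha<1$ and $0<\epsilon<1/K$, and write
$$\lambda=1-\alpha,\qquad L=\log(1/\epsilon),\qquad \overline\Delta_K=\Big\{\theta\in\mathbb R^K:\ \sum_k\theta_k=1,\ \theta_k\ge\epsilon\Big\}.$$
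The vertex $v^k$ of $\overline\Delta_K$ has all coordinates except the $k$-th equal to $\epsilon$. Logarithms are natural, $f'$ is the gradient of $f$, and $x_+=\max\{x,0\}$.

## 2. Related work

The hardness theorem of Sontag and Roy (2011) concerns global maxima and does not restrict the search for stationary points. For smooth nonconvex objectives, Lacoste-Julien (2016) showed that Frank–Wolfe with line search or adaptive steps reaches gap $O(T^{-1/2})$. Our upper bound adapts the standard telescoping argument behind such results. The new part is the matching lower bound.

The closest lower bounds concern fictitious play, which in a potential game is Frank–Wolfe with step $1/t$ on a multilinear function. Panageas et al. (2023) proved an exponential lower bound for two players, and Anagnostides et al. (2026a) proved a doubly exponential one for many players. Both force the dynamics along a long path whose stages last longer and longer. We use the same principle, together with the familiar idea of revealing coordinates one at a time (see Carmon et al., 2020). Those constructions choose the payoffs or the objective freely. In LDA the likelihood is concave and the only nonconcave part is a fixed prior, so a different mechanism is needed. Our construction also tolerates the noise of OPE and matches the upper bound in its leading constant.

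Bolte et al. (2022) showed that Frank–Wolfe iterates can fail to converge on convex functions of any finite smoothness, obtained by interpolation. Non-convergence is also known for zero-sum fictitious play (Moon, 2026), and for follow the regularized leader on a smooth non-analytic objective (Anagnostides et al., 2026b). Our example is an explicit analytic log-posterior, and its oscillation is caused by the randomization particular to OPE.

## 3. The worst-case rate of OPE

### 3.1 MAP inference with OPE

The task is to maximize $f=g_1+g_2$ over $\overline\Delta_K$, where
$$g_1(\theta)=\sum_j d_j\log\sum_k\theta_k\beta_{kj},\qquad g_2(\theta)=-\lambda\sum_k\log\theta_k .$$

> **Algorithm 1: OPE** (Than and Doan, 2015). Start from any $\theta_1\in\overline\Delta_K$. For $t=1,2,\dots$:
>
> 1. Draw $g_1$ or $g_2$ by a fair coin. Let $a_t$ and $b_t$ count the draws of $g_1$ and $g_2$ so far.
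> 2. Put $F_t=\frac2t(a_tg_1+b_tg_2)$ and choose $k_t\in\arg\max_k\partial_kF_t(\theta_t)$.
> 3. Set $\theta_{t+1}=\theta_t+\gamma_t(v^{k_t}-\theta_t)$, where $\gamma_t=1/t$.

Thus $\theta_{t+1}$ is the average of $v^{k_1},\dots,v^{k_t}$. The difference $S_t=a_t-b_t$ is a simple random walk, and
$$F_t=f+\frac{S_t}{t}(g_1-g_2).\tag{1}$$
When $a_t>0$, the function $F_t$ is a positive multiple of $g_1+r_tg_2$, where $r_t=b_t/a_t$. Almost surely $r_t\to1$.

We measure stationarity by the normalized Frank–Wolfe gap
$$\Gamma(\theta)=\frac1{n+K}\max_k\langle f'(\theta),v^k-\theta\rangle\ \ge0 .$$
For a long document this is the gap per word. A point is *stationary* if $\Gamma=0$. Every local maximum is stationary.

A nonzero linear form $\ell$ with nonnegative coefficients takes values between $\epsilon$ times its largest coefficient and its largest coefficient. Hence
$$\epsilon\le\ell(x)/\ell(y)\le1/\epsilon\qquad\text{for all }x,y\in\overline\Delta_K.\tag{2}$$
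In particular, $\max f-\min f\le(n+K)L$.

### 3.2 An upper bound

We allow general step sizes in the first lemma.

**Lemma 1.** *If $0<\gamma_t\le1/2$ for $s\le t\le T$, then*
$$\sum_{t=s}^T\gamma_t\Gamma(\theta_t)\le L+\sum_{t=s}^T\Big(\frac{\gamma_t|S_t|}{\epsilon t}+\frac{\gamma_t^2}{\epsilon^2}\Big).$$

*Proof.* By (2), $|\langle g_1'(\theta)-g_2'(\theta),v^k-v^l\rangle|\le(n+K)/\epsilon$ for all $k,l$. By (1) and the choice of $k_t$,
$$\langle f'(\theta_t),v^{k_t}-\theta_t\rangle\ge(n+K)\Big(\Gamma(\theta_t)-\frac{|S_t|}{\epsilon t}\Big).$$
In one step, each logarithm in $g_1$ changes by $\log(1+x)$ for some $x\in[-\gamma_t,\gamma_t/\epsilon]$, where $x$ is its first-order change. We have $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $g_2$ is convex. Therefore
$$\frac{f(\theta_{t+1})-f(\theta_t)}{n+K}\ge\gamma_t\Gamma(\theta_t)-\frac{\gamma_t|S_t|}{\epsilon t}-\frac{\gamma_t^2}{\epsilon^2}.$$
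Summing over $t$ proves the lemma. ∎

**Theorem 2 (Upper bound).** *There is a random variable $X\ge0$ with $\mathbb EX\le2$ such that, for every instance and starting point, OPE satisfies*
$$\min_{t\le T}\Gamma(\theta_t)\le\frac{L+1+X}{\log(\epsilon^2T/2)}\qquad\text{for all }T>2\epsilon^{-2}.$$
*Moreover, $\Gamma(\theta_t)\to0$ almost surely.*

*Proof.* Let $s=\lceil\epsilon^{-2}\rceil+1\le2\epsilon^{-2}$ and $X=\epsilon^{-1}\sum_{t\ge s}|S_t|/t^2$. Since $\mathbb E|S_t|\le\sqrt t$, we have $\mathbb EX\le2$. Also $\sum_{t\ge s}t^{-2}\le\epsilon^2$ and $\sum_{t=s}^T1/t\ge\log(\epsilon^2T/2)$. Lemma 1 gives the bound.

The lemma also gives $\sum_t\Gamma(\theta_t)/t<\infty$ almost surely. Since $\Gamma$ is Lipschitz, $|\Gamma(\theta_{t+1})-\Gamma(\theta_t)|\le c/t$ for some $c>0$. If $\Gamma(\theta_t)\ge2a>0$, the iterations in $[t,(1+a/c)t]$ contribute at least $a\log(1+a/c)$ to the series. For each $a$, this can happen only finitely often. ∎

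### 3.3 A model on which OPE is slow

Fix $\eta\in(0,1/100]$. By the strong law of large numbers there is an integer $t_0=t_0(\eta)\ge2$ such that the event
$$\mathcal E=\{a_t>0\text{ and }|r_t-1|\le\eta/10\text{ for all }t\ge t_0\}$$
has probability at least $1-\eta$. In Sections 3.3 and 3.4, $\epsilon$ is small enough in terms of $\eta$ alone.

**Parameters.** Let $\epsilon^\eta\le\delta\le1$ and $0<\alpha\le1-\eta$. Define
$$h=\eta\delta,\qquad \rho=1+h,\qquad w=\frac1{1+\delta},\qquad \tau=1-w+5h,\qquad C=\frac{2/\lambda-1}{\tau},$$
$$K=\Big\lfloor\frac{(1-6\eta)L}{\log\rho}\Big\rfloor,\qquad N=K^3,\qquad H=N\rho^K+2CK .$$
Then $w\ge1/2$ and $\delta/2\le\tau\le\min\{1,2\delta\}$. It follows that
$$1\le\frac1{\lambda\tau}\le C\le\frac4h,\qquad \frac L{2h}\le K\le\frac{2L}h,\qquad K\le h^2N,\qquad 3KL\le hN.\tag{3}$$
Using $\rho^K\le\epsilon^{-(1-6\eta)}$ and $h\ge\eta\epsilon^\eta$, we get $\epsilon H/h^2\le24\eta^{-5}L^3\epsilon^\eta$. This tends to zero, so we may assume
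$$\epsilon H<\frac{h^2}{16t_0^2}.\tag{4}$$
In particular, $K\epsilon$, $K\rho^K\epsilon$ and $CK\epsilon$ are all less than $h$.

**The model.** Put $\phi_k=\rho^k$ and define the linear forms
$$\Phi(\theta)=\sum_k\phi_k\theta_k,\qquad z_k(\theta)=\sum_{l<k}\Big(1-\frac{\phi_l}{\phi_k}\Big)\theta_l,\qquad \ell_k(\theta)=\theta_k+C\epsilon\,z_k(\theta).$$
The terms are $0,1,\dots,K+1$. Topic $l$ gives probability $\phi_l/(3\phi_K)$ to term $0$. To term $k\in\{1,\dots,K\}$ it gives one third of the coefficient of $\theta_l$ in $\ell_k$. These probabilities sum to at most $(2+CK\epsilon)/3<1$, and term $K+1$ receives the remainder.

The document contains term $0$ exactly $N$ times and each of the terms $1,\dots,K$ twice. So $n=N+2K$ and, up to a constant,
$$f=N\log\Phi+\sum_{k=1}^K\big(2\log\ell_k-\lambda\log\theta_k\big).\tag{5}$$

Term $0$ ranks the topics, and term $k$ acts as a gate for topic $k$. At $\theta_k=\epsilon$, its pull $2/\ell_k$ exceeds the resistance $\lambda/\epsilon$ of the prior exactly when $z_k<\tau$. The gate is tied to the quality of the current mixture by the identity
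$$z_k=1-\frac\Phi{\phi_k}+\sum_{l>k}\Big(\frac{\phi_l}{\phi_k}-1\Big)\theta_l.\tag{6}$$
Since $\Phi\ge1$ and $\ell_i\ge\epsilon$, we also have
$$\frac2{\ell_k}\le\partial_kg_1\le\frac2{\ell_k}+H,\qquad \Phi(v^k)\le\phi_k+K\rho^K\epsilon\le\rho\phi_k.\tag{7}$$

We need three lemmas. The first shows that the gap is large everywhere except near the top of the ranking.

**Lemma 3.** *If $\theta\in\overline\Delta_K$ and $\Phi(\theta)\le(w-3h)\phi_K$, then $\Gamma(\theta)>\delta$.*

*Proof.* Forms without an argument are evaluated at $\theta$. For $v=v^l$,
$$\langle f'(\theta),v-\theta\rangle=N\Big(\frac{\Phi(v)}\Phi-1\Big)+2\sum_i\Big(\frac{\ell_i(v)}{\ell_i}-1\Big)+\lambda\sum_i\Big(1-\frac{v_i}{\theta_i}\Big).$$
We have $\Phi(v)\ge v_l\phi_l$, $\ell_l(v)\ge v_l$, and $v_i\le\theta_i$ for $i\ne l$. Hence
$$\langle f'(\theta),v-\theta\rangle\ge v_lD_l-n,\qquad D_l=\frac{N\phi_l}\Phi+\frac2{\ell_l}-\frac\lambda{\theta_l}.\tag{8}$$
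We show that $D_l\ge(1-h)N/(w-3h)$ for some $l$.

Let $k$ be the least index with $\Phi/\phi_k\le w-3h$. Then $k\ge2$, because $\Phi\ge\phi_1$. By minimality, $\Phi/\phi_k>(w-3h)/\rho\ge w-4h$.

If $z_k\le\tau$, then $\ell_k\le(1+C\tau)\theta_k=2\theta_k/\lambda$. So $D_k\ge N/(w-3h)$, and we take $l=k$.

If $z_k>\tau$, the sum in (6) exceeds $h$. Some $l>k$ then has $\theta_l\phi_l/\Phi\ge\theta_l\phi_l/\phi_k>h/K$. By (3),
$$\frac\lambda{\theta_l}\le\frac Kh\cdot\frac{\phi_l}\Phi\le hN\frac{\phi_l}\Phi .$$
Thus $D_l\ge(1-h)N\phi_l/\Phi\ge(1-h)N/(w-3h)$.

Finally, $v_l\ge1-h$, $w-3h\le w(1-3h)$ and $hN>3K$. So
$$v_lD_l\ge\frac{(1-h)^2N}{w(1-3h)}\ge(1+\delta)(1+h)N>(1+\delta)(n+K).$$
With (8), this proves the lemma. ∎

The second lemma limits the progress made in the first iterations, when the coin counts may be badly unbalanced.

**Lemma 4.** *Suppose that $\theta_m\ge t_0^{-2}$ and $\theta_k=\epsilon$ for all $k>m$. If $a,b\ge0$ are not both zero, every index maximizing $\partial_k(ag_1+bg_2)(\theta)$ is at most $m+1$.*

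*Proof.* If $a=0$, a maximizing index is that of a largest coordinate, and $\theta_m>\epsilon$.

Let $a>0$ and $k\ge m+2$. The prior contributes equally to coordinates $k$ and $m+1$. Every coefficient of $z_k-z_{m+1}$ is nonnegative, so
$$z_k-z_{m+1}\ge(\rho^{-1}-\rho^{-2})\theta_m\ge\frac h{2t_0^2}.$$
Since $z_k\le1$, inequalities (3) and (4) give
$$\frac2{\ell_{m+1}}-\frac2{\ell_k}=\frac{2C(z_k-z_{m+1})}{\epsilon(1+Cz_k)(1+Cz_{m+1})}\ge\frac{z_k-z_{m+1}}{2C\epsilon}\ge\frac{h^2}{16t_0^2\epsilon}>H.$$
By (7), $\partial_{m+1}g_1>\partial_kg_1$. ∎

The third lemma shows that, later on, an unused topic cannot be chosen if it is much better than the current mixture.

**Lemma 5.** *Suppose that $|r-1|\le\eta/10$, $\theta_k=\epsilon$ and $\Phi(\theta)\le(w-6h)\phi_k$. Then $k$ does not maximize $\partial_k(g_1+rg_2)(\theta)$.*

*Proof.* By (6), $z_k\ge\tau+h$. Also $Ch\ge h/(\lambda\tau)\ge\eta/(2\lambda)$. Therefore $\ell_k\ge(2\epsilon/\lambda)(1+\eta/4)$, which gives $2/\ell_k\le(\lambda/\epsilon)(1-\eta/5)$. By (7),
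$$\partial_k(g_1+rg_2)\le H-\frac{\lambda\eta}{10\epsilon}<0,$$
where the last step uses (4) and $h\le\eta\le\lambda$. On the other hand,
$$\sum_i\theta_i\,\partial_i(g_1+rg_2)=n-r\lambda K>0,$$
so some partial derivative is positive. ∎

### 3.4 The lower bound

Call $\theta$ *$\delta$-far* if $\Gamma(\theta)>\delta$ and every stationary point $\theta^*$ satisfies
$$\|\theta-\theta^*\|_1\ge\tfrac12\qquad\text{and}\qquad f(\theta)\le f(\theta^*)-n.$$
Such a point is inaccurate in gap, in distance and in objective value.

**Theorem 6 (Lower bound).** *For each $\eta\in(0,1/100]$ there is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\epsilon^\eta\le\delta\le1$ and $0<\alpha\le1-\eta$. The instance above has $K\le2L/(\eta\delta)$ topics, $K+2$ terms and document length $K^3+2K$, and OPE behaves on it as follows.*

1. *If $\theta_1=v^1$, then with probability at least $1-\eta$ the iterate $\theta_t$ is $\delta$-far for all $1\le t\le\epsilon^{-(1-40\eta)/\delta}$.*
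2. *If $\theta_1$ is uniform on $\overline\Delta_K$ and independent of the coins, then with probability at least $1/5$ the iterate $\theta_t$ is $\delta$-far for all $2\le t\le\epsilon^{-(1/2-40\eta)/\delta}$.*

*Proof.* We first show that
$$\Phi(\theta)\le\epsilon^\eta\phi_K\quad\text{implies that $\theta$ is $\delta$-far.}\tag{9}$$
Since $w-3h\ge0.47$, Lemma 3 gives $\Gamma(\theta)>\delta$. It also gives $\Phi(\theta^*)>0.47\phi_K$ at every stationary point. The distance bound follows from $|\Phi(\theta)-\Phi(\theta^*)|\le\frac12\phi_K\|\theta-\theta^*\|_1$. By (2) and (3), the sum in (5) varies by at most $3KL\le N$. Hence, for small $\epsilon$,
$$f(\theta^*)-f(\theta)\ge N(\eta L-1)-N\ge n.$$

Now assume that $\mathcal E$ occurs, and let the starting point be arbitrary. For $t\ge2$ put
$$m_t=\max\{k_1,\dots,k_{t-1}\},\qquad P_t=\max\{\Phi(\theta_t),\,(w-6h)\phi_{m_t}\}.$$
All coordinates of $\theta_t$ beyond $m_t$ equal $\epsilon$.

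For $2\le t\le t_0$, coordinate $m_t$ is at least $(1-K\epsilon)/(t-1)\ge t_0^{-2}$. Lemma 4 gives $m_{t+1}\le m_t+1$. With (7), this yields $P_t\le\rho^{k_1+t_0}$ for these $t$.

For $t\ge t_0$, either $k_t\le m_t$, or Lemma 5 gives $(w-6h)\phi_{k_t}<\Phi(\theta_t)$. In both cases $(w-6h)\phi_{k_t}\le P_t$. By (7) and the update rule,
$$P_{t+1}\le\Big(1+\frac{\delta'}t\Big)P_t,\qquad \delta'=\frac\rho{w-6h}-1.\tag{10}$$
Since $w\ge1/2$ and $h\le1/100$,
$$\delta'=\delta+\frac{h(w+6)}{w(w-6h)}\le(1+30\eta)\delta .$$
Consequently $P_t\le\rho^{k_1+t_0}\,t^{(1+30\eta)\delta}$ for all $t\ge2$.

Write $x=k_1/K$. From $\rho^{K+1}\ge\epsilon^{-(1-6\eta)}$ we obtain
$$\frac{\Phi(\theta_t)}{\phi_K}\le\rho^{t_0+1}\,\epsilon^{1-x-6\eta}\,t^{(1+30\eta)\delta}.$$
Suppose that
$$2\le t\le\epsilon^{-(1-x-38\eta)/\delta}.\tag{11}$$
Then $t^{(1+30\eta)\delta}\le\epsilon^{-(1-x-8\eta)}$, so $\Phi(\theta_t)/\phi_K\le\rho^{t_0+1}\epsilon^{2\eta}\le\epsilon^\eta$. By (9), $\theta_t$ is $\delta$-far throughout the range (11).

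If $\theta_1=v^1$, then $\theta_1$ satisfies the hypothesis of (9) by (7). Lemma 4 gives $k_1\le2\le\eta K$. This proves the first statement.

If $\theta_1$ is uniform and the first draw is $g_2$, then $k_1$ is the index of the largest coordinate of $\theta_1$. That index is uniform and independent of the coins. So $\mathcal E$ and $k_1\le K/2$ hold together with probability at least $(\frac12-\eta)\lfloor K/2\rfloor/K\ge1/5$. This proves the second statement. ∎

For fixed $\alpha$, let $R(T,\epsilon)$ be the supremum of $\mathbb E\min_{t\le T}\Gamma(\theta_t)$ over all models with $K<1/\epsilon$, all documents and all starting points.

**Corollary 7 (Exact rate).** *Fix $\alpha\in(0,1)$. Let $\epsilon\to0$ and $T\to\infty$ in such a way that $(\log T)/L\to\infty$ and $\log T=\epsilon^{-o(1)}$. Then*
$$R(T,\epsilon)=(1+o(1))\,\frac{\log(1/\epsilon)}{\log T}.$$

*Proof.* Theorem 2 gives $R\le(L+3)/(\log T-2L-\log2)$. For the converse, fix $\eta\le\min\{1/100,1-\alpha\}$ and put $\delta=(1-40\eta)L/\log T$. Eventually $\epsilon^\eta\le\delta\le1$, and Theorem 6 gives $R\ge(1-\eta)\delta$. Now let $\eta\to0$. ∎

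### 3.5 Consequences and extension to other step sizes

- **Exponential time with polynomial parameters.** Take $\eta=1/100$ and $\delta=\epsilon^\eta$. By (3), $\delta\ge1/K$ and $\epsilon\ge K^{-100}$, and OPE remains $\delta$-far for at least $e^{0.003K}$ iterations with probability $0.99$. Since $K$ does not depend on $\alpha$, we may take $\alpha=1/K$, the value used by Than and Doan.

- **No poor stationary points.** By Lemma 3, (3) and (5), every stationary point of the slow instance has value within $N\log\frac1{w-3h}+hN\le2\delta n$ of the global maximum.

- **Exact gradients do not help.** The proof applies unchanged when $F_t=f$. The general Frank–Wolfe estimate of the gap by $(\max f-\min f)/\sum_t\gamma_t$ is thus asymptotically attained, with constant one, on LDA posteriors.

- **The step $2/(t+1)$ only halves the rate.** With this step, each topic chosen so far still has weight at least $t_0^{-2}$ while $t\le t_0$. In (10), $1/t$ becomes $2/(t+1)$. Together with Lemma 1, this gives $(\frac12+o(1))L/\log T$ in Corollary 7.

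- **A slower decay gives a polynomial bound.** For $\gamma_t=\epsilon/\sqrt t$, Lemma 1 with $s=1$ gives, on every instance,
$$\mathbb E\min_{t\le T}\Gamma(\theta_t)\le\frac{L+2+2\log T}{\epsilon\sqrt T}.$$

## 4. A model on which OPE does not converge

The instance in Theorem 6 depends on the target accuracy. This leaves room for convergence at the rate $O(1/t)$ on each fixed instance, with a very large constant. We now exclude that as well.

### 4.1 The model

Let $\lambda=1-\alpha=p/q$ for integers $0<p<q$. There are $K=2q$ topics, split into groups $A$ and $B$ of size $q$. Each pair $(i,j)\in A\times B$ has a term used only by topics $i$ and $j$. Each group also has a term used only by the topics in that group. Every topic is uniform on its $q+1$ terms.

Fix any $\epsilon<1/K$ and an integer $M\ge2/\epsilon^2$. The document contains each pair term $M$ times and each group term $p$ times. For example, $\alpha=1/2$, $\epsilon=1/10$ and $M=200$ give four topics, six terms and a document of 802 words.

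Let $\mu_A$ and $\mu_B$ be the means of the coordinates in the two groups, so that $\mu_A+\mu_B=1/q$. Up to a constant,
$$g_1=M\sum_{i\in A,\,j\in B}\log(\theta_i+\theta_j)+p\log\mu_A+p\log\mu_B.$$
Call a group *level* if all its coordinates are equal. The points of $\overline\Delta_K$ at which both groups are level form a segment $\mathcal S$.

**Lemma 8.** *The set of global maxima of $f$ is $\mathcal S$. Moreover, if $0\le r\le2$ and $k$ maximizes $\partial_k(g_1+rg_2)(\theta)$, then the following hold.*

1. *The coordinate $\theta_k$ is smallest in its group.*
2. *Suppose that $B$ is level, the coordinates in $A$ differ by at most $\epsilon/q^5$, and $(1-r)(\mu_B-\mu_A)>0$. Then $k\in A$. The same holds with the groups exchanged.*

*Proof.* For $i\in A$ we have $\partial_i(g_1+rg_2)=\psi(\theta_i)$, where
$$\psi(x)=M\sum_{j\in B}\frac1{x+\theta_j}+\frac\lambda{\mu_A}-\frac{r\lambda}x .$$
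Between the smallest and largest coordinates of $A$,
$$\psi'\le-Mq+2/\epsilon^2\le-M.$$
With the symmetric statement for $B$, this proves item 1.

For $r=1$, the same inequality shows that $f$ is strictly concave in the coordinates of $A$ when those of $B$ are fixed. Averaging the coordinates in a group therefore increases $f$ strictly, unless the group is already level. On $\mathcal S$ every pair sum equals $1/q$, and the two group terms cancel $g_2$. So $f$ is constant there, and $\mathcal S$ is the set of global maxima.

For item 2, let $\sigma=\mu_A-\min_{i\in A}\theta_i\le\epsilon/q^5$. The largest partial derivative in $A$ is
$$\psi(\mu_A-\sigma)\ge\psi(\mu_A)+M\sigma=Mq^2+M\sigma+\frac{\lambda(1-r)}{\mu_A}.$$
For $i\in A$ we have $|\theta_i-\mu_A|\le q\sigma$ and
$$\frac1{\theta_i+\mu_B}=q-q^2(\theta_i-\mu_A)+\frac{q^2(\theta_i-\mu_A)^2}{\theta_i+\mu_B}.$$
The linear terms cancel on summing over $i$, so the sum is at most $q^2+q^5\sigma^2/(2\epsilon)\le q^2+\sigma$. Every partial derivative in $B$ is thus at most
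$$Mq^2+M\sigma+\frac{\lambda(1-r)}{\mu_B}.$$
By the sign assumption, this is strictly smaller than the bound for $A$. ∎

### 4.2 Analysis of the iterates

Near $\mathcal S$, the error term in (1) is tiny, but its sign decides where a full step goes. The walk $S_t$ keeps one sign for periods comparable to $t$, which is long enough for steps of size $1/t$ to travel a fixed distance.

**Theorem 9 (Non-convergence).** *Run OPE on this instance from any starting point, and put*
$$y_t=\frac1{1-K\epsilon}\Big|\sum_{i\in A}\theta_{t,i}-\sum_{j\in B}\theta_{t,j}\Big|\in[0,1].$$

1. *Almost surely, the distance from $\theta_t$ to $\mathcal S$ is $O(1/t)$.*
2. *Almost surely, $\liminf y_t=0$ and $\limsup y_t=1$. In particular, $\theta_t$ does not converge.*
3. *For a standard Brownian motion $W$, the sequence $y_t$ converges in distribution to*
$$\max_{0\le s\le1}\int_s^1\operatorname{sgn}(W_u)\,du .$$

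*Proof.* Let $c_k(t)$ count the choices of topic $k$ in the first $t$ iterations. Then
$$\theta_{t+1,k}=\epsilon+(1-K\epsilon)\,c_k(t)/t.$$
The *spread* of a group is its largest count minus its smallest count.

Almost surely $r_t\le2$ from some time on. By item 1 of Lemma 8, OPE then always chooses a topic with the smallest count in its group. The spreads stay bounded, which proves the first statement. Since $1-r_t=S_t/a_t$, item 2 gives the following rule for all large $t$.

> If $S_t>0$ and the strictly heavier group is level, OPE chooses the lighter group. If $S_t<0$ and the strictly lighter group is level, OPE chooses the heavier group.

A group chosen infinitely often eventually has spread at most one, because its largest count can increase only when it is level. From then on, it is level exactly when its total count is a multiple of $q$.

Both groups are chosen infinitely often. Otherwise one group would eventually be heavier, always chosen, and level once in every $q$ iterations. Since $\limsup S_t=\infty$, there are infinitely many runs of $q$ iterations with $S_t>0$. This contradicts the rule.

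Let $U_t$ and $V_t$ be the larger and smaller of the two group totals after $t$ iterations. Put
$$Y_t=U_t-V_t=2U_t-t=t-2V_t,$$
so that $y_{t+1}=Y_t/t$. Consider an interval $(s,t]$ with $s$ large.

Suppose that $S$ is negative on $(s,t]$. If the smaller total is a multiple of $q$, it does not increase. This follows from the rule when the totals differ, and is automatic when they are equal. Hence $V_t\le V_s+q$ and
$$Y_s+(t-s)-2q\le Y_t\le Y_s+(t-s).\tag{12}$$

Suppose that $S$ is positive on $(s,t]$. The larger total can move past a multiple of $q$ only when the totals are equal. Let $jq$ be the largest multiple of $q$ strictly below $U_t$. Either $U_s>jq$, or both totals equal $jq$ at some time in $[s,t)$. Hence $U_t\le\max\{U_s,t/2\}+q$ and
$$\big(Y_s-(t-s)\big)_+\le Y_t\le\big(Y_s-(t-s)\big)_++2q.\tag{13}$$

Define $Z_0=0$ and $Z_t=(Z_{t-1}-\operatorname{sgn}S_t)_+$. By (12) and (13), $|Y_t-Z_t|$ grows by at most $2q$ during each late excursion of $S$ from zero. It grows by at most one at each zero. Almost surely the number of zeros up to time $t$ is $o(t)$, by Kronecker's lemma and $\sum_t\Pr(S_t=0)/t<\infty$. Therefore
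$$y_{t+1}=Z_t/t+o(1)\quad\text{almost surely},\qquad Z_t=\max_{0\le s\le t}\sum_{j=s+1}^t\operatorname{sgn}(-S_j).\tag{14}$$

The functional in the third statement is continuous, in the uniform norm, at every continuous path whose zero set has measure zero. Brownian paths have this property almost surely. Donsker's theorem, applied to $-S$, and (14) prove the third statement.

For the second statement, fix an integer $m\ge2$. By Donsker's theorem, the probability that $S$ is negative throughout $(s,ms]$ is bounded away from zero as $s\to\infty$. So with positive probability this happens for infinitely many $s$. That event is invariant under finite permutations of the coins, and the Hewitt–Savage zero–one law gives it probability one. For each such $s$,
$$Z_{ms}/(ms)\ge1-1/m.$$
By symmetry, almost surely $S$ is positive throughout $(s,2s]$ for infinitely many $s$. Then $Z_{2s}=0$, because $Z_s\le s$. As $m$ is arbitrary, (14) completes the proof. ∎

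## 5. Conclusion

Almost surely, every limit point of OPE is stationary. Its iterates need not converge, however, and its worst-case gap is asymptotic to $\log(1/\epsilon)/\log T$ in the range of Corollary 7. Both limitations occur within LDA. No sharper analysis can therefore give the published algorithm a polynomial guarantee, while a change of step size does give one.

These are worst-case results and do not contradict the reported experiments. We have not optimized the threshold $\epsilon_0$, which is very small. For a fixed target gap, our two iteration bounds differ by a factor $\epsilon^{-2-o(1)}$, and we leave that factor open.
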